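# Optimal and Adaptive Regret for Corrupted Adversarial Linear Bandits in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study adversarial linear bandits in $d$ dimensions when the feedback may be altered after the learner has acted, by a total of at most $C$ over $T$ rounds. The minimax regret is of order $d\sqrt T+dC$ up to logarithmic factors, but this rate has so far been reached only by discretizing the action set. We give an algorithm that runs in polynomial time, given standard oracles for the action set, and has expected regret $\tilde O(d\sqrt{V_T}+dC+d^{3/2})$, where $V_T\le 4T$ is the cumulative second moment of the uncorrupted losses. This yields the minimax rate, as well as a first-order bound $\tilde O(d\sqrt{L_T^*}+dC+d^2)$ in terms of the loss $L_T^*$ of the best action. We also show that oracle-efficient algorithms must pay $dC$, up to a logarithm, even for a small fixed perturbation of the loss, where inefficient algorithms pay only $\sqrt d\,C$. Our method adds a second log-concave vector to a sample from continuous exponential weights, and controls the cost of doing so by a volume argument in the cone over the action set.

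## 1 Introduction

In a linear bandit problem, a learner repeatedly selects an action from a set $\mathcal A\subset\mathbb R^d$ and sees only the loss of that action. The model covers routing, matching and ranking, where $\mathcal A$ is far too large to enumerate but linear optimization over it is easy. For adversarial losses the optimal regret is $\tilde\Theta(d\sqrt T)$, and it can be reached efficiently (Dani et al., 2008; Hazan and Karnin, 2016). In this paper the feedback is also unreliable. An adversary who has seen the action may change the reported loss, subject to a total budget $C$. This is known as *strong* corruption.

Our main contribution is a polynomial-time algorithm with the optimal regret $\tilde O(d\sqrt T+dC)$ for this problem. Its guarantee is also adaptive: $T$ can be replaced by the second moment of the losses, or by the loss of the best action.

Corruption was first studied for stochastic bandits (Lykouris et al., 2018). For stochastic linear bandits, Bogunovic et al. (2021) showed that strong corruption costs $\Omega(dC)$, and He et al. (2022) obtained $\tilde O(d\sqrt T+dC)$. For adversarial losses, Liu et al. (2024) proved a bound of $\tilde O(\sqrt{d^3T}+dC)$ and left the optimal rate open. Di and Gu (2026) recently settled the statistical question. They obtain the rate $d\sqrt T+dC$ by running their algorithm on a discretization of $\mathcal A$, whose size is in general exponential in $d$.

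Much less is known about efficient algorithms. Van Erven et al. (2025) point out that the methods of Liu et al. are either inefficient or far from optimal. They give an oracle-efficient algorithm, with a small-loss guarantee, for the special case in which every observation is biased by at most a known $\varepsilon$. It pays $d\varepsilon T$ for the bias, whereas $\sqrt d\,\varepsilon T$ is possible without computational constraints (Liu et al., 2024). Two questions therefore remain. Can the optimal rate for strong corruption be reached efficiently? And can an efficient algorithm save the factor $\sqrt d$ when the corruption is small in every round?

**Main Contributions.** The answers are yes and no. We prove the second-order bound

$$R_T=\tilde O\big(d\sqrt{V_T}+dC+d^{3/2}\big),\tag{1}$$

where $V_T$, defined in (3), is the cumulative squared difference between the uncorrupted losses and optional predictions. For non-negative losses we deduce the first-order bound

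$$R_T=\tilde O\big(d\sqrt{L_T^*}+dC+d^2\big).\tag{2}$$

Since $R_T\le 2T$ always holds, (1) implies the minimax rate. To our knowledge, bounds (1) and (2) are new even without the requirement of efficiency. The first-order bound extends to adversarial linear contextual bandits in which the adversary may also forge contexts.

For the second question, we show that polynomially many oracle calls force regret $\tilde\Omega(\min\{T,d\varepsilon T\})$. Thus, for oracle-efficient algorithms, uniformly small corruption is as expensive as strong corruption.

**Techniques.** We start from the approach of Olkhovskaya et al. (2023) to contextual bandits, which builds on Ito et al. (2020). They draw a mixed action from continuous exponential weights, draw the arm from it, and regress on a vector that combines the mixed action with a log-concave context. Their guiding observation is that the analysis needs only the *combined* vector to be log-concave.

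We apply this two-stage sampling to a problem without contexts, and let the learner manufacture a second log-concave vector, loosely analogous to their context. Our combination is a sum of independent vectors, for which log-concavity is classical, so we use no result of that paper as a black box. Log-concavity then has two uses. It gives adaptive bounds, as before. It also prevents the adversary from waiting for a rare, highly influential sample. Liu et al. (2024) also brought the method of Ito et al. to bear on corruption.

The remaining difficulty is that a corrupted observation can badly distort the estimated loss of an action that currently looks poor. The usual remedy is to give such actions a bonus, which creates negative regret (Lee et al., 2020; Zimmert and Lattimore, 2022; Liu et al., 2024). Typically one fixes the exploration and then looks for a bonus large enough to cover its errors. We proceed in the opposite order. We maintain an affine bonus and let it *define* the second vector, so that it covers the errors by construction. The bonus is raised only when this vector does not fit inside the action set. Each raise costs $\tilde O(C+1)$ and shrinks a certain volume by a constant factor, as in a cutting-plane method, so there are only $\tilde O(d)$ raises. Working in the cone over the action set follows Lee et al. (2020), and our volume is, up to a constant, the characteristic function of that cone (Güler, 1996).

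**Outline.** Section 2 describes the setting and states the lower bound for efficient algorithms. Section 3 presents the algorithm and the upper bounds. Section 4 contains the analysis, with some proofs deferred to the appendix. Section 5 discusses limitations.

## 2 Preliminaries

**Notation.** We write $\mathbb B$ for the Euclidean unit ball, $\|v\|_M=\sqrt{v^\top Mv}$ and $(x)_+=\max\{x,0\}$. The notation $\tilde O$ hides powers of $\ln(dT)$, and $O$ hides only absolute constants.

### 2.1 Setting

Let $\mathcal A\subset\mathbb R^d$ be compact, with convex hull $\Omega$, and let $T\ge2$. In each round $t=1,\dots,T$:

1. The environment chooses a hidden affine loss $\ell_t:\Omega\to[-1,1]$, and the learner receives an affine prediction $m_t:\Omega\to[-1,1]$. Both may depend on the past. If no prediction is available, $m_t=0$.
2. The learner plays $A_t\in\mathcal A$. This produces a clean outcome $o_t\in[-1,1]$ with conditional mean $\ell_t(A_t)$.
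3. The adversary sees $A_t$, $o_t$ and all random choices made so far, and reports $c_t\in[-1,1]$ to the learner.

The corruptions $\epsilon_t=c_t-o_t$ satisfy $\sum_t|\epsilon_t|\le C$ almost surely, for a known $C\le2T$. Performance is measured by the expected regret

$$R_T=L_T-L_T^*,\qquad L_T=\mathbb E\sum_{t=1}^T\ell_t(A_t),\qquad L_T^*=\min_{a\in\mathcal A}\mathbb E\sum_{t=1}^T\ell_t(a).$$

**Assumptions.** The problem is invariant under affine changes of coordinates. After passing to the affine hull of $\mathcal A$, we may therefore assume that $\mathbb B\subseteq\Omega\subseteq2d^2\,\mathbb B$. No other assumption is needed for the regret bounds.

### 2.2 A Lower Bound for Efficient Algorithms

The lower bounds of Dani et al. (2008) and Bogunovic et al. (2021) show that the rate $\min\{T,d\sqrt T+dC\}$ cannot be improved by any algorithm. For efficient algorithms, the term $dC$ already appears under a much milder corruption.

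**Theorem 2.1.** *Let $\varepsilon>0$ and $d\ge4\ln(4(q+T))$. Consider a randomized algorithm that applies to every convex action set with $\mathbb B\subseteq\mathcal A\subseteq\sqrt d\,\mathbb B$, and accesses the set only through at most $q$ calls to separation and linear optimization oracles. Then there exist such a set, a fixed linear loss $\ell$, and a fixed function $c$ with $|c-\ell|\le\varepsilon$ on $\mathcal A$, for which the feedback $c_t=c(A_t)$ leads to*

$$R_T\ge\frac14\min\Big\{T,\ \frac{d\,\varepsilon T}{2\ln(4(q+T))}\Big\}.$$

Here $C\le\varepsilon T$. The proof, in Appendix A, hides a long spike in a ball, as in the oracle lower bounds for approximating the diameter of a convex body (Brieden et al., 2001).

## 3 Adaptive Bounds under Corruption

Our second-order bound is expressed in terms of the clean outcomes, through

$$V_T=\mathbb E\sum_{t=1}^T\big(o_t-m_t(A_t)\big)^2.\tag{3}$$

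The algorithm needs to know neither $V_T$ nor $L_T^*$.

> **Algorithm 1: ConeEW**
>
> **Parameters:** $N,\beta$ and $\eta_t$ as in (8) and (9). Start with the bonus $B\equiv1$ on $\Omega$.
>
> **For** $t=1,\dots,T$:
>
> 1. **Repeat:** Draw a *batch* of independent points $Y^1,\dots,Y^N$ from the density (4) and $Z^1,\dots,Z^N$ uniformly from $P_B$. Let $\bar y$ and $\bar z$ be their averages. Leave the loop if (5) holds. Otherwise *raise* the bonus: find an affine $h\ge0$ on $\Omega$ with $h(\bar y)\le h(\bar z)=\frac1{2(d+2)}$, and replace $B$ by $B+h$.
> 2. Form $Q^1,\dots,Q^N$ from the last batch by (6). Draw $i_t$ uniformly from $\{1,\dots,N\}$ and set $Q_t=Q^{i_t}$.
> 3. Play a random $A_t\in\mathcal A$ with mean $Q_t$.
> 4. Observe $c_t$ and form the estimate $\hat\ell_t$ by (7).

### 3.1 Algorithm Description

Let $\mathcal K=\{(sx,s):x\in\Omega,\ s\ge0\}\subset\mathbb R^{d+1}$ be the cone over $\Omega$. We call the last coordinate of a point its *height*. Every affine function $f$ on $\Omega$ extends to a linear function on $\mathbb R^{d+1}$ by $f(sx,s)=sf(x)$, and we use the same symbol for both.

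The bonus is an affine function $B\ge1$ on $\Omega$, and it enters in two places. First, it shifts the exponential weights density on the slightly shrunken set $\Omega'=(1-1/T)\Omega$:

$$p(y)\propto\exp\Big(-\eta_t\Big[\sum_{s<t}\hat\ell_s(y)+m_t(y)-\beta B(y)\Big]\Big),\qquad y\in\Omega'.\tag{4}$$

Second, it defines the convex body

$$P_B=\{z\in\mathcal K:B(z)\le1\},$$

all of whose points have height at most one. The loop in step 1 ends when

$$(\bar y,1)-\bar z\in\mathcal K.\tag{5}$$

If (5) fails, a hyperplane separates this point from the closed convex cone $\mathcal K$. This gives a linear $h\ge0$ on $\mathcal K$ with $0\le h(\bar y)<h(\bar z)$, and rescaling it gives the function required for a raise. We write $B_t,p_t,\bar y_t$ for the values of $B,p,\bar y$ when the loop ends in round $t$, and $B_0\equiv1$.

Let $\Pi:\mathbb R^{d+1}\to\mathbb R^d$ be the linear map $\Pi(v,s)=v-s\bar y$. The mixed actions are

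$$Q^i=\bar y+\tfrac12(Y^i-\bar y)+\tfrac14\Pi(Z^i-\bar z).\tag{6}$$

Their average is $\bar y$, and condition (5) places them in $\Omega$. Indeed, $(\bar y,1)-\bar z+Z^i$ lies in $\mathcal K$ and has height at most two, so it equals $(sw,s)$ with $w\in\Omega$ and $s\in[0,2]$. Applying $\Pi$ gives $\Pi(Z^i-\bar z)=s(w-\bar y)$, and hence

$$Q^i=\tfrac12Y^i+\tfrac s4w+\big(\tfrac12-\tfrac s4\big)\bar y\in\Omega.$$

Finally, with $S_t=\frac1N\sum_i(Q^i-\bar y_t)(Q^i-\bar y_t)^\top$ and $r_t=c_t-m_t(A_t)$, the loss estimate is

$$\hat\ell_t(y)=m_t(y)+r_t\,\big\langle S_t^{-1}(Q_t-\bar y_t),\ y-\bar y_t\big\rangle.\tag{7}$$

The regression uses the mixed action $Q_t$ in place of $A_t$. Because $Q_t$ is drawn from the batch, its mean and covariance are known exactly.

### 3.2 Results

Let $n=3dT$ and $\lambda=\ln n$, and set

$$N=n^{11},\qquad\gamma=16\lambda,\qquad J=\lceil32d\lambda\rceil,\qquad\beta=18(d+2)\gamma(C+1).\tag{8}$$

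With $\hat V_t=\sum_{s\le t}r_s^2$, the learning rate is

$$\eta_t=\Big(36\gamma\big(C+1+\sqrt d\big)+\sqrt{\gamma\hat V_{t-1}}\Big)^{-1}.\tag{9}$$

If the total number of raises reaches $J$, or some $S_t$ is singular, the algorithm gives up and plays arbitrarily. We will see that this is very unlikely.

**Theorem 3.1 (Second-Order).** *The expected regret of ConeEW satisfies*

$$R_T=O\Big(d\lambda^{3/2}\sqrt{V_T}+d\lambda^2\big(C+\sqrt d\big)\Big).$$

*In particular, $R_T=\tilde O(d\sqrt T+dC)$.*

**Theorem 3.2 (First-Order).** *If $o_t\in[0,1]$ and $m_t=0$ for all $t$, then*

$$R_T=O\Big(d\lambda^{3/2}\sqrt{L_T^*}+d\lambda^2C+d^2\lambda^3\Big).$$

Now consider the contextual problem. Contexts $X_t$ are i.i.d. from a known distribution $\mathcal D$. Arm $a\in\{1,\dots,K\}$ has loss $\langle\phi(X_t,a),\theta_t\rangle\in[0,1]$, where $\phi$ is a known bounded feature map into $\mathbb R^d$ and $\theta_t$ is chosen before $X_t$ is drawn. In at most $C$ adaptively chosen rounds, the adversary may show a false context, report a false loss in $[0,1]$, or both. Losses are evaluated at the true contexts, and $L_T^*$ is the expected loss of the best fixed policy.

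**Theorem 3.3 (Forged Contexts).** *The bound of Theorem 3.2 is achievable in the contextual problem. If $\mathcal D$ has finite support, the running time is polynomial in $d$, $K$, $T$ and the encoding length of $\mathcal D$ and $\phi$.*

### 3.3 Computational Efficiency

We count arithmetic operations and oracle calls, as is usual for log-concave sampling. The algorithm needs a separation oracle for $\Omega$, and a routine that writes a point of $\Omega$ as a convex combination of actions. The latter is unnecessary when $\mathcal A$ is convex. For rational polytopes, both reduce in polynomial time to linear optimization over $\mathcal A$. The normalization of Section 2.1 is an approximate Löwner–John rounding, computable in time polynomial in $d$ and the logarithm of the initial aspect ratio (Grötschel et al., 1988).

For sampling we use the following result of Lovász and Vempala (2006, 2007). Suppose a convex body has a membership oracle and lies between known balls of radii $r$ and $R$. Let $f$ be affine and vary by at most $H$ on the body. Then one can draw a point of the body whose law is within total variation $\delta$ of the density proportional to $e^{-f}$, in time polynomial in the dimension, $H$, $\ln(R/r)$ and $1/\delta$.

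We take $\delta=n^{-3}/(2N)$, so that each batch is within total variation $n^{-3}$ of an exact one. The analysis below includes this error.

While all batches are typical in the sense of Section 4, Lemmas 4.3 and 4.4 show that there are at most $T+J$ batches, that $B\le nJ$, and that $|\hat\ell_t|\le1+72\sqrt d\,\gamma(d+2)nJ$ on $\Omega$. The exponent in (4) is therefore polynomially bounded. Moreover, $(nJ)^{-1}P_{B_0}\subseteq P_B\subseteq P_{B_0}$, and $P_{B_0}$ contains the ball of radius $1/4$ around $(0,1/2)$. So the run takes $\mathrm{poly}(d,T)$ operations and oracle calls. We let the algorithm also give up if it exceeds this budget, which makes the bound on its running time unconditional.

## 4 Analysis

Products of log-concave distributions are log-concave, and so are their affine images. We also use the following standard facts, for which Appendix B gives sources and derivations.

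**Lemma 4.1.** *Let $X$ be a real log-concave random variable.*

1. *If $\mathbb EX=0$ and $\mathbb EX^2\le\sigma^2$, then $\mathbb P(|X|>s\sigma)\le e^{1-s}$ for $s\ge0$, and $\mathbb E|X|^k\le e\,k!\,\sigma^k$. If also $\sigma\le\frac12$, then $\mathbb Ee^X\le1+6\sigma^2$.*
2. *If $X\ge0$ has mean $\mu$, then $\operatorname{Var}X\le\mu^2$ and $\mathbb Ee^{-X}\le1-\mu+\mu^2$. If also $\mu\le\frac12$, then $\ln\mathbb Ee^X\le2\mu$.*
3. *If $Z$ is uniform on a convex body $P\subset\mathbb R^{d+1}$ and has covariance $\Gamma$, then $\|z-\mathbb EZ\|_{\Gamma^{-1}}\le d+2$ for all $z\in P$.*

Consider one batch. Let $\Sigma$ and $\Gamma$ be the covariance matrices of $Y\sim p$ and of $Z$ uniform on $P_B$, and define

$$\omega^i=\big(\Sigma^{-1/2}(Y^i-\mathbb EY),\ \Gamma^{-1/2}(Z^i-\mathbb EZ)\big)\in\mathbb R^{2d+1},\qquad\bar\omega=\frac1N\sum_i\omega^i.$$

Call the batch *typical* if

- **(a)** $\|\bar\omega\|\le n^{-2}$;
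- **(b)** $\frac1N\sum_i\omega^i(\omega^i)^\top\succeq\frac34I$;
- **(c)** $\|\omega^i\|\le\sqrt{3d}\,\gamma$ for all $i$;
- **(d)** $\frac1N\sum_i\big(|\langle w,\omega^i\rangle|-\gamma\big)_+\le\frac1n$ whenever $\|w\|\le1$.

By (a), the batch average of any affine function of $Y$ or of $Z$ is within $n^{-2}$ standard deviations of its mean.

**Lemma 4.2.** *Given everything that precedes it, each batch is typical with probability at least $1-5n^{-3}$.*

The proof is in Appendix B. The next lemma is the central step: it shows that the bonus is raised rarely, and that each raise is small under the current weights.

**Lemma 4.3.** *As long as all batches are typical, there are fewer than $J$ raises in total, $B\le nJ$ on $\Omega$, and every raise satisfies $\mathbb E_{Y\sim p}\,h(Y)\le\frac2{3(d+2)}$.*

*Proof.* Consider a raise. The variables $h(Y)$ and $h(Z)$ are non-negative and log-concave, so their standard deviations are at most their means. By (a), their batch averages are within a factor $1\pm\frac14$ of their means. Since $h(\bar y)\le h(\bar z)=\frac1{2(d+2)}$, this gives the last claim and also

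$$\mu:=(d+2)\,\mathbb Eh(Z)\in\big[\tfrac25,\tfrac23\big].$$

For $z\in\mathcal K$ we have $e^{-B(z)}=\int_0^\infty e^{-s}\,\mathbf 1\{z\in sP_B\}\,ds$. Therefore

$$\int_{\mathcal K}e^{-B}=(d+1)!\,\operatorname{vol}(P_B),\qquad\int_{\mathcal K}h\,e^{-B}=(d+2)!\int_{P_B}h.$$

Let $W$ have the log-concave density proportional to $e^{-B}$ on $\mathcal K$. The two identities show that $\mathbb Eh(W)=\mu$. By Lemma 4.1(2),

$$\frac{\operatorname{vol}(P_{B+h})}{\operatorname{vol}(P_B)}=\mathbb Ee^{-h(W)}\le1-\mu+\mu^2\le\frac79<e^{-1/4}.\tag{10}$$

On the other hand, $h$ cannot be large anywhere on $\Omega$. Since $\bar y\in\Omega'$ and $h\ge0$, we have $h(0)\le Th(\bar y)$. Since $h\ge0$ on $\mathbb B$, its gradient has norm at most $h(0)$. Hence $h\le3d^2Th(\bar y)\le2dT$ on $\Omega$.

After $j\ge1$ raises, it follows that $B\le nj$ on $\Omega$, so $P_B\supseteq(nj)^{-1}P_{B_0}$. Comparing with (10) gives

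$$j\le4(d+1)\ln(nj)\le8d(\lambda+\ln j).$$

Using $n\ge6d$ and $\lambda\le n/e$, we have $T+J\le3n^2<n^3$. For $j=J$ the right-hand side is therefore less than $32d\lambda\le J$, so $J$ raises cannot occur. ∎

The next lemma describes the distribution of $Q_t$. Its first two parts control the variance of the estimate. The last two bound the influence of one observation on the estimated loss of $u$ in terms of the bonus $B_t(u)$.

**Lemma 4.4.** *If the last batch of round $t$ is typical, then for every $u\in\Omega$:*

1. *$S_t\succeq\frac18\Sigma$, and in particular $S_t$ is invertible;*
2. *$\|Q^i-\bar y_t\|_{S_t^{-1}}\le3\sqrt d\,\gamma$ for all $i$;*
3. *$\|u-\bar y_t\|_{S_t^{-1}}\le12(d+2)B_t(u)$;*
4. *there are numbers $\chi^i\ge0$, determined by $u$ and the batch and with average at most $1/n$, such that*

$$\big|\langle S_t^{-1}(Q^i-\bar y_t),u-\bar y_t\rangle\big|\le17(d+2)B_t(u)\,(\gamma+1+\chi^i).$$

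The proof is in Appendix C. Cauchy–Schwarz applied to parts 2 and 3 would give a factor $d^{3/2}$ in part 4. The one-dimensional tail bound for log-concave vectors saves the factor $\sqrt d$.

Let $\tau\le T$ be the number of rounds completed before the first atypical batch. The algorithm does not give up in these rounds. The first atypical batch, if there is one, is among the first $T+J\le3n^2$ batches. By Lemma 4.2, the rounds after $\tau$ therefore contribute at most

$$2T\cdot3n^2\cdot5n^{-3}\le10$$

to the expected regret.

Let $a$ attain the minimum in $L_T^*$, and let $u$ be the centroid of the set

$$U=(1-1/T)^2a+\tfrac1T\Omega'\subseteq\Omega'.$$

The point $u$ is deterministic. It is a convex combination of points of $\Omega$ with weight at least $1-2/T$ on $a$, so $\sum_t|\ell_t(u)-\ell_t(a)|\le4$.

Let $\mathbb E_t$ denote expectation given everything up to the end of step 1 of the algorithm in round $t$, including $\ell_t$. This information determines $B_t$ and the event $\{t\le\tau\}$. On that event $\mathbb E_t\ell_t(A_t)=\ell_t(\bar y_t)$, so

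$$R_T\le14+\mathbb E\sum_{t\le\tau}\big(\ell_t(\bar y_t)-\ell_t(u)\big).\tag{11}$$

We first bound the same sum for the estimated losses. The bonus contributes a negative term.

**Lemma 4.5.** *With $\eta_0=\eta_1$, almost surely,*

$$\sum_{t\le\tau}\big(\hat\ell_t(\bar y_t)-\hat\ell_t(u)\big)\le-\beta B_\tau(u)+\frac{d\ln T}{\eta_\tau}+432\,d\gamma^2\sum_{t\le\tau}\eta_tr_t^2+\beta\Big(1+\frac{2J}{d+2}\Big)+\gamma.$$

The proof is in Appendix C. The negative term pays for all of the corruption.

**Lemma 4.6.** *We have*

$$\mathbb E\sum_{t\le\tau}\big(\ell_t(\bar y_t)-\ell_t(u)\big)\le\mathbb E\sum_{t\le\tau}\big(\hat\ell_t(\bar y_t)-\hat\ell_t(u)\big)+\beta\,\mathbb EB_\tau(u).$$

*Proof.* Let $t\le\tau$ and $\kappa_t=\langle S_t^{-1}(Q_t-\bar y_t),u-\bar y_t\rangle$. Write $r_t=(o_t-m_t(A_t))+\epsilon_t$. Given the past and $i_t$, the first term has mean $(\ell_t-m_t)(Q_t)$. Since $Q_t$ has mean $\bar y_t$ and covariance $S_t$, every affine $f$ satisfies $\mathbb E_t[f(Q_t)\kappa_t]=f(u)-f(\bar y_t)$. Hence

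$$\ell_t(\bar y_t)-\ell_t(u)=\mathbb E_t\big[\hat\ell_t(\bar y_t)-\hat\ell_t(u)+\epsilon_t\kappa_t\big].$$

Let $\chi_t=\chi^{i_t}$ be given by Lemma 4.4(4). The sequence $B_t(u)$ is non-decreasing, $|\epsilon_t|\le2$ and $\sum_t|\epsilon_t|\le C$. Therefore

$$\sum_{t\le\tau}|\epsilon_t\kappa_t|\le17(d+2)\Big[(\gamma+1)\,C\,B_\tau(u)+2\sum_{t\le\tau}B_t(u)\chi_t\Big].$$

Because $\mathbb E_t\chi_t\le1/n\le1/(3T)$, the last sum has expectation at most $\frac13\mathbb EB_\tau(u)$. As $\gamma\ge17$, the expectation of the right-hand side is at most $\beta\,\mathbb EB_\tau(u)$. ∎

**Second-order regret bound.** Since $|r_t|\le2$, we have $\eta_t^{-1}\ge\sqrt{\gamma\hat V_t}$, and so $\sum_{t\le\tau}\eta_tr_t^2\le2\sqrt{\hat V_\tau/\gamma}$. Combining this with (11) and Lemmas 4.5 and 4.6 gives

$$R_T\le\big(d\lambda\sqrt\gamma+864\,d\gamma^{3/2}\big)\,\mathbb E\sqrt{\hat V_\tau}+36\,d\lambda\gamma\big(C+1+\sqrt d\big)+18\gamma(C+1)(d+2+2J)+\gamma+14.$$

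Both $r_t$ and $o_t-m_t(A_t)$ lie in $[-2,2]$, so their squares differ by at most $4|\epsilon_t|$. By Jensen's inequality,

$$\mathbb E\sqrt{\hat V_\tau}\le\sqrt{V_T+4C}\le\sqrt{V_T}+C+1.$$

This proves the first bound of Theorem 3.1. For the worst-case bound, note that $V_T\le4T$. If $T\ge d$, then $d^{3/2}\le d\sqrt T$, and otherwise $R_T\le2T\le2d\sqrt T$. ∎

**First-order regret bound.** Under the assumptions of Theorem 3.2, $V_T\le L_T=L_T^*+R_T$. Theorem 3.1 thus gives $R_T\le\alpha\sqrt{L_T^*+R_T}+\alpha'$, with $\alpha=O(d\lambda^{3/2})$ and $\alpha'=O(d\lambda^2(C+\sqrt d))$. We may assume $R_T\ge0$. Then $\alpha\sqrt{R_T}\le(\alpha^2+R_T)/2$, which yields $R_T\le2\alpha\sqrt{L_T^*}+\alpha^2+2\alpha'$. ∎

Theorem 3.3 follows by a reduction, given in Appendix D.

## 5 Discussion

The optimal regret for adversarial linear bandits with strong corruption can be reached in polynomial time, together with first- and second-order adaptivity. By Theorem 2.1, oracle-efficient algorithms cannot improve the corruption term even when the corruption is uniformly small. The construction works because two exploration schemes can be added without losing log-concavity. One of them keeps the variance low, and the other limits the influence of any single observation.

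Some knowledge of $C$ is necessary: an algorithm with regret $R$ on clean data can be driven to linear regret by a budget of order $R$ (He et al., 2022). Running ConeEW with budget $\sqrt T$ gives regret $\tilde O(d\sqrt T)$ for all corruption levels up to $\sqrt T$ at once.

Our results have several limitations. They concern expected regret against a fixed action, and we prove no high-probability bound. The running time is a large polynomial, which we have not tried to reduce. The leading term does not improve when $\mathcal A$ is a small finite set. Finally, Theorem 3.3 needs the context distribution to be known. In the model of Olkhovskaya et al. (2023), with $K$ arms and contexts in $\mathbb R^{d_0}$, its leading term is $Kd_0\sqrt{L_T^*}$. This exceeds their stated bound by a factor $\sqrt{d_0}$, while tolerating forged data and contexts that are not log-concave.

## A Lower Bound by Hiding a Spike

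*Proof of Theorem 2.1.* Let $\rho^2=d/(2\ln(4(q+T)))$, so that $2\le\rho^2\le d$, and let $\Delta=\min\{1,\varepsilon\rho^2\}$. For a unit vector $v$, define

$$\mathcal A_v=\operatorname{conv}\big(\mathbb B\cup\{\pm\rho v\}\big),\qquad\ell(x)=-\frac\Delta\rho\langle x,v\rangle,\qquad c(x)=\ell(x)\,\mathbf 1\{|\ell(x)|>\varepsilon\}.$$

On $\mathcal A_v$ we have $|\ell|\le1$ and $|c-\ell|\le\varepsilon$, and the minimum of $\ell$ is $-\Delta$.

For the ball $\mathbb B$, the optimization oracle answers a direction $w\ne0$ with $w/\|w\|$. The separation oracle answers a point $w\notin\mathbb B$ with the halfspace $\{x:\langle x,w\rangle\le\|w\|\}$. Both answers remain valid for $\mathcal A_v$ when $|\langle w,v\rangle|<\|w\|/\rho$. Let the oracles for $\mathcal A_v$ give the answer for $\mathbb B$ whenever it is valid.

Fix the random seed of the algorithm, and run it on $\mathbb B$ with all feedback equal to zero. This reference run produces at most $q$ normalized query directions and $T$ actions, all in $\mathbb B$. Draw $v$ uniformly from the sphere. For each $w\in\mathbb B$, the spherical cap bound (Ball, 1997, Lemma 2.2) gives

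$$\mathbb P\big(|\langle w,v\rangle|\ge1/\rho\big)\le2e^{-d/(2\rho^2)}=\frac1{2(q+T)}.$$

So with probability at least $1/2$, all of these vectors satisfy $|\langle w,v\rangle|<1/\rho$.

On this event, every oracle answer of the reference run is valid for $\mathcal A_v$. Every action of that run has $|\ell|\le\Delta/\rho^2\le\varepsilon$, and hence $c=0$. By induction, the run on $\mathcal A_v$ coincides with the reference run. Its regret in each round is at least $\Delta(1-\rho^{-2})\ge\Delta/2$.

Outside this event the regret is non-negative. Averaging over the seed and $v$ gives expected regret at least $\Delta T/4$, so some $v$ attains this bound. ∎

## B Auxiliary Lemmas

*Proof of Lemma 4.1.* The tail bound in part 1 is Lemma 5.7 of Lovász and Vempala (2007). Integrating it gives the moment bound. For $\sigma\le\frac12$, it follows that $\mathbb Ee^X\le1+e\sum_{k\ge2}\sigma^k\le1+6\sigma^2$.

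For part 2, the function $G(x)=\mathbb P(X\ge x)$ is log-concave with $G(0)=1$, so $G(x+y)\le G(x)G(y)$ for $x,y\ge0$. Multiplying by $x^{k-1}$ and integrating over $x,y\ge0$ gives $\mathbb EX^{k+1}\le(k+1)\,\mu\,\mathbb EX^k$. Hence $\mathbb EX^k\le k!\,\mu^k$. The case $k=2$ gives the variance bound and, together with $e^{-x}\le1-x+x^2/2$, the second claim. Summing the exponential series gives $\mathbb Ee^X\le(1-\mu)^{-1}\le e^{2\mu}$ for $\mu\le\frac12$.

Part 3 follows from Theorem 4.1 of Kannan et al. (1995): a convex body in $\mathbb R^k$ whose uniform distribution has mean zero and identity covariance lies in the ball of radius $\sqrt{k(k+2)}\le k+1$. ∎

*Proof of Lemma 4.2.* The sampling error changes the probability by at most $n^{-3}$. It therefore suffices to show that each of (a)–(d) fails with probability at most $n^{-3}$ for an exact batch. In that case the $\omega^i$ are i.i.d. and log-concave, with mean zero and identity covariance, in dimension $D=2d+1\le3d\le n$. Recall that $n\ge6$, $N=n^{11}$ and $e^{-\gamma}=n^{-16}$.

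(a) We have $\mathbb E\|\bar\omega\|^2=D/N$, so the failure probability is at most $n^5/N$ by Markov's inequality.

(b) Each coordinate has fourth moment at most $24e\le66$. In the Frobenius norm, this gives

$$\mathbb E\Big\|\frac1N\sum_i\omega^i(\omega^i)^\top-I\Big\|_F^2\le\frac{\mathbb E\|\omega^1\|^4}N\le\frac{66D^2}N.$$

The failure probability is at most $16\cdot66\,n^2/N\le n^{-5}$.

(c) Failure requires one of the $ND$ coordinates to exceed $\gamma$ in absolute value. This has probability at most $NDe^{1-\gamma}\le e\,n^{-4}$.

(d) Let $\psi(x)=(|x|-\gamma)_+$. For $\|w\|\le1$, Lemma 4.1(1) gives $\mathbb E\psi(\langle w,\omega^1\rangle)\le e^{1-\gamma}$. Since $\psi$ is 1-Lipschitz and $\psi(0)=0$, symmetrization and the contraction inequality (Ledoux and Talagrand, 1991) give, with independent random signs $s_i$,

$$\mathbb E\sup_{\|w\|\le1}\frac1N\sum_i\psi(\langle w,\omega^i\rangle)\le e^{1-\gamma}+4\,\mathbb E\Big\|\frac1N\sum_is_i\omega^i\Big\|\le e\,n^{-16}+4n^{-5}\le n^{-4}.$$

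Markov's inequality completes the proof. ∎

## C Remaining Proofs for Theorem 3.1

*Proof of Lemma 4.4.* Define the $d\times(2d+1)$ matrix $M=\big[\tfrac12\Sigma^{1/2},\ \tfrac14\Pi\Gamma^{1/2}\big]$. By (6),

$$Q^i-\bar y_t=M(\omega^i-\bar\omega).$$

By (a) and (b), the empirical covariance of the $\omega^i$ is at least $\frac12I$. Therefore

$$S_t\succeq\tfrac12MM^\top=\tfrac18\Sigma+\tfrac1{32}\Pi\Gamma\Pi^\top.\tag{12}$$

This proves part 1. It also shows that $S_t^{-1/2}M$ has operator norm at most $\sqrt2$. With (a) and (c), we obtain

$$\|Q^i-\bar y_t\|_{S_t^{-1}}\le\sqrt2\big(\sqrt{3d}\,\gamma+1\big)\le3\sqrt d\,\gamma,$$

which is part 2.

For part 3, both $0$ and $(u,1)/B_t(u)$ belong to $P_{B_t}$. Lemma 4.1(3) and the triangle inequality give

$$\|(u,1)\|_{\Gamma^{-1}}\le2(d+2)B_t(u).$$

By (12), $\|\Pi z\|_{S_t^{-1}}\le\sqrt{32}\,\|z\|_{\Gamma^{-1}}$ for every $z$. The claim follows because $\Pi(u,1)=u-\bar y_t$ and $2\sqrt{32}\le12$.

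For part 4, the vector $M^\top S_t^{-1}(u-\bar y_t)$ has norm at most

$$\sqrt2\,\|u-\bar y_t\|_{S_t^{-1}}\le17(d+2)B_t(u).$$

Write it as $17(d+2)B_t(u)\,w$ with $\|w\|\le1$, and put $\chi^i=(|\langle w,\omega^i\rangle|-\gamma)_+$. Then $|\langle w,\omega^i-\bar\omega\rangle|\le\gamma+1+\chi^i$. The vector $w$ depends on the batch, but (d) holds for all $w$ at once, so the $\chi^i$ have average at most $1/n$. ∎

*Proof of Lemma 4.5.* For an affine $f$, define

$$\Phi_\eta(f)=-\frac1\eta\ln\Big(\frac1{\operatorname{vol}(\Omega')}\int_{\Omega'}e^{-\eta f}\Big).$$

By Jensen's inequality, $\Phi_\eta(f)$ is non-increasing in $\eta$. If $Y$ has density proportional to $e^{-\eta f}$ on $\Omega'$, then

$$\Phi_\eta(f+g)-\Phi_\eta(f)=-\frac1\eta\ln\mathbb Ee^{-\eta g(Y)}.\tag{13}$$

Let $F_t=\sum_{s\le t}\hat\ell_s-\beta B_t$, so that $\Phi_{\eta_0}(F_0)=-\beta$. Fix $t\le\tau$, write $\eta=\eta_t$, and let $x_t$ be the mean of $p_t$. The choice (9) ensures that

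$$\frac{\eta\beta}{d+2}\le\frac12,\qquad17\sqrt d\,\gamma\,\eta\le\frac12,\qquad e^{2\eta}\le\frac32.$$

We pass from $F_{t-1}$ to $F_t$ in three stages.

*Raises.* A raise changes $f=\sum_{s<t}\hat\ell_s-\beta B$ into $f-\beta h$. Since $|m_t|\le1$, the density proportional to $e^{-\eta f}$ is at most $e^{2\eta}\le\frac32$ times the density (4). As $h\ge0$, Lemma 4.3 shows that $h$ has mean at most $1/(d+2)$ under the former density. Applying Lemma 4.1(2) to $\eta\beta h(Y)$ in (13) gives

$$\Phi_\eta(f-\beta h)-\Phi_\eta(f)\ge-\frac{2\beta}{d+2}.$$

*Prediction.* Now let $f=\sum_{s<t}\hat\ell_s-\beta B_t$, so that $p_t\propto e^{-\eta(f+m_t)}$. By (13) and Jensen's inequality,

$$\Phi_\eta(f+m_t)-\Phi_\eta(f)=\frac1\eta\ln\mathbb E_{Y\sim p_t}e^{\eta m_t(Y)}\ge m_t(x_t).$$

*Observation.* Let $g=\hat\ell_t-m_t$, and hold it fixed while $Y\sim p_t$ is drawn afresh. By parts 1 and 2 of Lemma 4.4,

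$$\operatorname{Var}g(Y)=r_t^2\,\big\|S_t^{-1}(Q_t-\bar y_t)\big\|_\Sigma^2\le72\,d\gamma^2r_t^2\le\big(17\sqrt d\,\gamma\big)^2.$$

So Lemma 4.1(1) applies to $-\eta(g(Y)-g(x_t))$, and (13) gives

$$\Phi_\eta(F_t)-\Phi_\eta(f+m_t)\ge g(x_t)-432\,d\gamma^2\eta\,r_t^2.$$

Add these inequalities over all stages and all $t\le\tau$. Using $\Phi_{\eta_t}(F_{t-1})\ge\Phi_{\eta_{t-1}}(F_{t-1})$ and the bound of $J$ on the number of raises, we get

$$\sum_{t\le\tau}\hat\ell_t(x_t)\le\Phi_{\eta_\tau}(F_\tau)+\beta\Big(1+\frac{2J}{d+2}\Big)+432\,d\gamma^2\sum_{t\le\tau}\eta_tr_t^2.$$

The set $U\subseteq\Omega'$ has centroid $u$ and volume $T^{-d}\operatorname{vol}(\Omega')$. Restricting the integral to $U$ and applying Jensen's inequality yields

$$\Phi_{\eta_\tau}(F_\tau)\le F_\tau(u)+\frac{d\ln T}{\eta_\tau}=\sum_{t\le\tau}\hat\ell_t(u)-\beta B_\tau(u)+\frac{d\ln T}{\eta_\tau}.$$

It remains to replace $x_t$ by $\bar y_t$. Under $p_t$, the standard deviation of $\hat\ell_t$ is at most $1+17\sqrt d\,\gamma$. By (a),

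$$\sum_{t\le\tau}\big|\hat\ell_t(\bar y_t)-\hat\ell_t(x_t)\big|\le Tn^{-2}\big(1+17\sqrt d\,\gamma\big)\le\gamma.\qquad∎$$

## D Proof of Theorem 3.3

We use the reduction of Hanna et al. (2023) and van Erven et al. (2025). Let $\Omega$ be the set of mean features $\mathbb E\sum_a\pi(a|X)\phi(X,a)$ of randomized policies $\pi$. This set is convex and compact. For each $y\in\Omega$, fix a policy $\pi_y$ with mean feature $y$.

Run ConeEW with action set $\Omega$, losses $\ell_t(y)=\langle y,\theta_t\rangle$ and $m_t=0$. In round $t$, obtain $Q_t$ before looking at the context. Apply $\pi_{Q_t}$ to the context shown, and pass the reported loss to ConeEW as $c_t$.

Let $o_t$ be the true loss that $\pi_{Q_t}$ would incur on the true context $X_t$, using the same random seed. Its conditional mean given the past and $Q_t$ is $\ell_t(Q_t)$. In every round that the adversary leaves alone, both $c_t$ and the loss actually incurred equal $o_t$. Hence $\sum_t|c_t-o_t|\le C$, and the learner's total loss is at most $\sum_to_t+C$.

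A fixed policy with mean feature $y$ has expected total loss $\mathbb E\sum_t\ell_t(y)$, so $L_T^*$ is the same in both problems. Theorem 3.2 now gives the regret bound.

If $\mathcal D$ has finite support, then $\Omega$ is a linear image of a product of simplices, one for each context. Separating a point from $\Omega$ and finding $\pi_y$ are then linear programs of polynomial size, and Section 3.3 applies. ∎
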